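\documentclass[aps,pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\U}{\mathcal U}
\newcommand{\Dn}{\mathcal D}
\newcommand{\E}{\mathcal E}

\begin{document}

\title{Hysteresis of Linear Statistics in the Coulomb gas of Chaotic Cavities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask whether the phase diagram of a linear statistic of the $N$ transmission eigenvalues of a symmetric chaotic cavity is reversible when the Laplace parameter $p$ is varied slowly. The eigenvalues follow the tilted Jacobi diffusion with $\beta\ge1$, the statistic is polynomial, and the sweep starts in equilibrium and lasts a diverging time $\exp[\beta N(\kappa+o(1))/2]$, with $\kappa\ge0$. We prove that the charge density converges as $N\to\infty$ to a deterministic, continuous, rate-independent evolution. For a monotone statistic and a monotone sweep, an extremal principle identifies the limit. The conductance has no hysteresis. For the second moment we solve the problem for every $\kappa$, and find hysteresis exactly when $\kappa<\kappa_c\approx0.248$. The disconnected density found for this moment by Vivo, Majumdar and Bohigas is not the equilibrium. Together with their critical point $p=-6$, it is precisely the return branch at $\kappa=0$. On the outward branch at $\kappa=0$ the charges never leave the origin, for any moment of order $n\ge2$.
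\end{abstract}

\maketitle

\section{Introduction}

We study a chaotic cavity joined by ideal contacts to two leads with $N$ channels each. Its transport properties are linear statistics $\sum_i a(T_i)$ of the transmission eigenvalues $T_i\in[0,1]$ \cite{Been}. The choices $a(x)=x$, $x(1-x)$ and $x^n$ give the conductance, the shot noise and the moments $\mathcal T_n$. The Laplace transform of such a statistic is, up to normalization, the partition function of the Coulomb gas
\begin{equation}\label{gibbs}
P_V(T)\propto\prod_{i<j}|T_i-T_j|^\beta\prod_{i=1}^N T_i^{\beta/2-1}e^{-\frac\beta2NV(T_i)},
\end{equation}
where $V=pa$ and $p$ is the Laplace parameter.

Vivo, Majumdar and Bohigas (VMB) \cite{VMB} found that this gas goes through phase transitions as $p$ varies; see also \cite{CFV}. For $\mathcal T_2$ they report transitions at $p=8/3$, $-16/3$ and $-6$. Between the last two they give the density
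\begin{equation}\label{vmb}
\varrho(x)=\frac q\pi\sqrt{\frac{(x-l_1)(x-l_2)^3}{x(1-x)}},\qquad l_1=\frac{1-3r}4,\quad l_2=\frac{1+r}4,
\end{equation}
on $[0,l_1]\cup[l_2,1]$. Here and below
\[
q=-p,\qquad r=\sqrt{1-16/(3q)} .
\]
This density is peculiar: it keeps the critical edge exponent $3/2$ over a whole interval of $p$, on one side of the gap only. It balances the forces on every charge, but we shall see that it does not minimize the energy. Does it nevertheless describe a state that the gas selects? More generally, if $p$ is changed slowly, does the gas pass through the same phases in both directions?

Much is known for a \emph{fixed} potential. The equilibrium problem for $V=-qx^n$ on $[0,1]$ was studied by Kuijlaars and Dragnev \cite{KD}. Force balance leaves the charges of the components of the support free \cite{Jur,MFR}, and moving one eigenvalue across a gap has a cost of order $N$ \cite{David}. For the mean-field dynamics, Biane and Speicher \cite{BS} showed that deep wells can prevent convergence to equilibrium. Donati-Martin, Groux and Ma\"ida \cite{DGM} proved convergence for quartic double wells with a unique stationary state, and asked which states are selected otherwise. Allez and Dumaz \cite{AD} studied the onset of spilling over the barrier of a cubic potential. For driven systems, hysteresis has been derived from nonlocal Fokker--Planck equations without logarithmic repulsion \cite{HNV}. We know of no earlier limit theorem for hysteresis in a driven logarithmic gas.

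Our purpose is to prove such a theorem for the $N$-particle system, on all diverging time scales up to exponential ones, and to compute the loop of $\mathcal T_2$. The guiding idea, that preservation of order leads to extremal states and to return-point memory, comes from the work of Middleton \cite{Mid} and Sethna {\it et al.} \cite{Seth} on disordered systems. Preservation of order for Dyson's Brownian motion is known from \cite{Sni,BDLL}. We use a version with shifted labels, which tolerates a small error in the force for an unlimited time.

Section \ref{sum} states the results and Section \ref{meth} presents the method. Sections \ref{gen}, \ref{two} and \ref{other} treat general sweeps, the second moment, and the other moments. Section \ref{concl} concludes. Two estimates at fixed potential are proved in the Appendix.

\section{Summary of results}\label{sum}

Fix $\beta\ge1$ and put $\sigma(x)=x(1-x)$. Potentials are real polynomials. The charges $T_1<\dots<T_N$ follow the diffusion
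\begin{equation}\label{sde}
dT_i=\sqrt{\frac{2\sigma(T_i)}{\beta N}}\,dB_i+\Big[-\frac12\sigma(T_i)V'(T_i)+\frac1N\sum_{j\ne i}\frac{\sigma(T_i)}{T_i-T_j}+\frac{1-T_i}{2N}-\frac{T_i}{\beta N}\Big]dt ,
\end{equation}
which for fixed $V$ is reversible with respect to \eqref{gibbs}. At $V=0$, diffusions of this form describe the transmission eigenvalues of a Brownian scattering matrix \cite{FP}. We write $\hat\mu_t=N^{-1}\sum_i\delta_{T_i(t)}$.

For probability measures on $[0,1]$ let
\[
D(\mu,\nu)=\sup_x\big(\nu[0,x]-\mu[0,x]\big),\qquad d(\mu,\nu)=\max\{D(\mu,\nu),D(\nu,\mu)\}.
\]
Both satisfy the triangle inequality. We say that $\mu$ is \emph{below} $\nu$, and write $\mu\preceq\nu$, if $D(\mu,\nu)=0$. This is the usual stochastic order.

To $V$ and $\mu$ we attach a complex force and an effective potential,
\[
y(z)=\int\frac{d\mu(x)}{z-x}-\frac{V'(z)}2,\qquad W(x)=V(x)-2\int\log|x-x'|\,d\mu(x').
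\]
We call $\mu$ a \emph{stationary state} of $V$ if $R(z)=z(z-1)y(z)^2$ is a polynomial. This is the condition of force balance (Section \ref{meth}). A stationary state is \emph{$\kappa$-stable} if
\begin{equation}\label{stable}
\max_{\text{between }x\text{ and }x'}W\ \ge\ W(x)+\kappa\qquad\text{whenever } x\in\supp\mu,\ x'\in[0,1],\ W(x')<W(x).
\end{equation}
Every stationary state is $0$-stable. The \emph{equilibrium}, which is the large $N$ limit of the empirical measure under \eqref{gibbs}, is $\kappa$-stable for every $\kappa$.

A \emph{protocol} is a continuous path $(V_s)_{0\le s\le1}$ of polynomials of bounded degree, for instance $V_s=p(s)a$. The potential $V_s$ is applied at time $t=sL_N$, where throughout
\begin{equation}\label{scale}
L_N\to\infty,\qquad \frac{2\log L_N}{\beta N}\to\kappa\in[0,\infty).
\end{equation}
Thus $\kappa=0$ covers every diverging subexponential duration. The protocol is \emph{rightward} (\emph{leftward}) if $V_s'(x)$ is nonincreasing (nondecreasing) in $s$ for every $x\in[0,1]$.

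\medskip
\noindent{\bf General linear statistics:} Slow sweeps have a deterministic limit.

\begin{theorem}\label{T1}
Assume \eqref{scale}. Let $\mu_0$ be a $\kappa$-stable state of $V_0$, and suppose that $\hat\mu_0\to\mu_0$ weakly in probability. There is a continuous path $(\mu_s)$, depending only on $\kappa$, $\mu_0$ and the protocol, such that
\[
\sup_{0\le s\le1}d(\hat\mu_{sL_N},\mu_s)\to0\quad\text{in probability.}
\]
\begin{enumerate}
\item[(i)] If $V'\le V_0'$ on $[0,1]$, the $\kappa$-stable states of $V$ above $\mu_0$ have a least element $\U_V\mu_0$. For a rightward protocol, $\mu_s=\U_{V_s}\mu_0$. Likewise, for a leftward protocol, $\mu_s$ is the greatest $\kappa$-stable state of $V_s$ below $\mu_0$, denoted $\Dn_{V_s}\mu_0$.
\item[(ii)] Two such limits with the same $\kappa$ satisfy
\begin{equation}\label{lip}
d(\mu_s,\tilde\mu_s)\le\max\Big\{d(\mu_0,\tilde\mu_0),\ \tfrac12\max_{s'\le s}\max_{[0,1]}\sigma|V'_{s'}-\tilde V'_{s'}|\Big\}.
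\end{equation}
\item[(iii)] The limit commutes with increasing continuous reparametrizations of $[0,1]$. It has return-point memory: $\U_V\Dn_{\tilde V}\U_V\mu_0=\U_V\mu_0$ whenever $V'\le\tilde V'\le V_0'$ on $[0,1]$.
\end{enumerate}
\end{theorem}

\noindent{\bf The second moment:} Take $V=-qx^2$ with $q\ge0$. Let $b_c\approx0.5402$ be the unique root in $(1/3,1)$ of
\begin{equation}\label{bc}
\artanh\sqrt b=\frac{(1+b)\sqrt b}{(1-b)(1+3b)},
\end{equation}
and set
\begin{equation}\label{kc}
q_c=\frac8{(1-b_c)(1+3b_c)}\approx6.639,\qquad
\kappa_c=\frac{q_c}2\sqrt{(3b_c-1)(1+b_c)}-2\arcosh\frac{2b_c}{1-b_c}\approx0.248 .
\end{equation}
The \emph{outward branch} $\mu_q^\uparrow$ is the limit obtained by increasing $q$ from equilibrium at $q=0$. The \emph{return branch} $\mu_q^\downarrow$ is obtained by decreasing $q$ from equilibrium at any $Q\ge\max(q,q_c)$.

\begin{theorem}\label{T2}
The two branches are the least and the greatest $\kappa$-stable states of $-qx^2$. For $q\le16/3$ both equal the equilibrium.
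\begin{enumerate}
\item[(i)] Let $\kappa=0$. For every $q>16/3$ the outward branch has density
\begin{equation}\label{out}
\varrho^\uparrow(x)=\frac q\pi\sqrt{\frac{(x-l_1)^3(x-l_2)}{x(1-x)}},\qquad l_1=\frac{1-r}4,\quad l_2=\frac{1+3r}4,
\end{equation}
on $[0,l_1]\cup[l_2,1]$. The return branch has density \eqref{vmb} for $16/3<q\le6$, and the one-interval density \eqref{one} for $q\ge6$. For $16/3<q<q_c$ neither branch is the equilibrium. For $16/3\le q\le6$ the limits of $\mathcal T_2/N$ are
\begin{equation}\label{loop}
m_2^{\uparrow}=\frac58-\frac2{3q}+\frac{3q}{64}(1-r^3),\qquad
m_2^{\downarrow}=\frac58-\frac2{3q}+\frac{3q}{64}(1+r^3).
\end{equation}
\item[(ii)] Let $\Delta(q)=\max_{[0,1]}W-W(0)$, computed at equilibrium. For every $\kappa\ge0$, the branches differ at $q$ if and only if $\Delta(q)>\kappa$. The function $\Delta$ vanishes on $[0,16/3]$, increases on $[16/3,q_c]$ to the value $\kappa_c$, and then decreases to $0$. Hence the branches differ somewhere if and only if $\kappa<\kappa_c$.
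\end{enumerate}
\end{theorem}

Both branches are specified for every $\kappa$ in \eqref{branches}.

\medskip
\noindent{\bf Conductance and higher moments:} The first moment behaves differently from all the others.

\begin{theorem}\label{T3}
(i) In Theorem \ref{T1}, if every $V_s$ is convex on $[0,1]$, then $\mu_s$ is the equilibrium of $V_s$. This covers all sweeps of the conductance.

(ii) Let $V=-qx^n$ with an integer $n\ge2$, and let $\kappa=0$. If $q$ increases from equilibrium at $q=0$, the origin belongs to the support of the limit for every $q$. In contrast, the equilibrium is supported in $[1/2,1]$ for all large $q$.
\end{theorem}

\section{Summary of the method}\label{meth}

\subsection{The diffusion}

For $V=0$, Eq.~\eqref{sde} is a time change of the $\beta$-Jacobi process with parameters $N$ and $N-1+2/\beta$. For $\beta\ge1$ it has a unique strong solution in $[0,1]^N$, without collisions \cite{Demni,GM}. Girsanov's theorem adds the term containing $V$, which may depend on time. The proof of Lemma \ref{comp} with $k=0$ gives pathwise uniqueness, so the solution is again strong.

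For fixed $V$ the Dirichlet form, on symmetric functions, is
\[
\E(u)=\frac1{\beta N}\sum_i\int\sigma(T_i)(\partial_iu)^2P_V\,dT .
\]
Symmetric polynomials are a core. For $V=0$ this holds because the generator preserves the symmetric polynomials of degree at most $m$, for each $m$. The Girsanov transform multiplies the measure by a smooth positive weight and keeps the domain \cite[Sec.~6.3]{FOT}.

If $\phi\in C^2[0,1]$, symmetrizing the interaction shows that $\sum_i\phi(T_i)$ has drift $O(N)$ and quadratic variation of rate $O(1)$. The exponential martingale inequality gives, from every initial configuration and for large $N$,
\begin{equation}\label{short}
\mathrm{Prob}\Big[\sup_{t\le N^{-2}}\Big|\sum_i\phi(T_i(t))-\sum_i\phi(T_i(0))\Big|\ge1\Big]\le 2e^{-N^2/C}.
\end{equation}

\subsection{Stationary states}

For a polynomial $g$, and a contour surrounding $[0,1]$,
\begin{equation}\label{Lam}
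\Lambda_g(\mu):=\iint\frac{(\sigma g)(x)-(\sigma g)(x')}{x-x'}\,d\mu\,d\mu-\int\sigma gV'd\mu=\frac1{2\pi i}\oint\sigma g\,y^2dz .
\end{equation}
So $\mu$ is stationary exactly when all $\Lambda_g(\mu)$ vanish. In that case $|y|\le C|z(z-1)|^{-1/2}$ near $[0,1]$. By Stieltjes inversion, $\mu$ has a density $\varrho$, and on $(0,1)$
\begin{equation}\label{rho}
\varrho=\frac1\pi\sqrt{R_+/\sigma},\qquad W'=-2\,\mathrm{Re}\,y(x+i0),\qquad |W'|=2\sqrt{R_-/\sigma},
\end{equation}
where $R_\pm$ are the positive and negative parts of $R$. The support is a finite union of nondegenerate intervals. The function $W$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$, and $W'=0$ on $\supp\mu\cap(0,1)$, edges included. Since $\mu$ has no atoms, weak convergence to $\mu$ is equivalent to convergence in $d$.

The equilibrium is the unique minimizer of the action
\[
S_V(\mu)=\int Vd\mu-\iint\log|x-x'|\,d\mu\,d\mu .
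\]
The variations $x\mapsto x+\epsilon\sigma g$ show that it is stationary. A stationary state is the equilibrium if and only if $W$ equals its minimum on the whole support \cite{ST}.

\subsection{Comparison, trapping and relaxation}

\begin{lemma}[Comparison]\label{comp}
Consider two gases in time-dependent potentials such that $\frac12\sigma(\tilde V'-V')\le\epsilon$ on $[0,1]$ at all times. Let $\hat\mu_t$ and $\hat\nu_t$ be the empirical measures for $V$ and $\tilde V$. The gases can be coupled so that, for all $t$,
\[
D(\hat\mu_t,\hat\nu_t)\le\max\{\epsilon,D(\hat\mu_0,\hat\nu_0)\}+1/N .
\]
\end{lemma}

\begin{proof}
Condition on the initial data and put $k=\lceil N\max\{\epsilon,D(\hat\mu_0,\hat\nu_0)\}\rceil$. We may assume $k<N$. For $i\le N-k$, drive $X_i=T_i$ and $Y_i=\tilde T_{i+k}$ by the same Brownian motion. The inequality $D(\hat\mu_t,\hat\nu_t)\le k/N$ is equivalent to the vanishing of $Z_t=\sum_{i\le N-k}(X_i-Y_i)_+$. Thus $Z_0=0$.

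Since $|\sqrt{\sigma(x)}-\sqrt{\sigma(x')}|^2\le|x-x'|$, the process $X_i-Y_i$ has no local time at zero \cite[Sec.~IX.3]{RY}. The drift of $Z$ is therefore the sum of the drifts of $X_i-Y_i$ over $I=\{i:X_i>Y_i\}$. It has three parts.

\emph{Matched pairs.} Write
\[
\frac{\sigma(x)}{x-x'}=H(x,x')+\frac{1-2x}2,\qquad H(x,x')=\frac{x+x'-2xx'}{2(x-x')}.
\]
The kernel $H$ is antisymmetric, so the terms with $i,j\in I$ cancel. On each side of the diagonal, $H$ is nonincreasing in $x$ and nondecreasing in $x'$. The points $(X_i,X_j)$ and $(Y_i,Y_j)$ lie on the same side. Hence $H(X_i,X_j)\le H(Y_i,Y_j)$ for $i\in I$, $j\notin I$.

\emph{One-body terms.} These, including the terms $(1-2x)/2$, contribute at most $C(X_i-Y_i)+\epsilon$ for each $i\in I$.

\emph{Unmatched charges.} The $k$ unmatched charges of the first gas lie in $(X_i,1]$, so each has $\sigma(X_i)/(X_i-T_j)\le-X_i$. Those of the second lie in $[0,Y_i)$, so each has $\sigma(Y_i)/(Y_i-\tilde T_j)\ge1-Y_i$. For $i\in I$ they contribute at most $-\frac kN(1+X_i-Y_i)\le-\epsilon$.

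The drift of $Z$ is thus at most $CZ$. Gronwall's lemma gives $\langle Z_t\rangle=0$.
\end{proof}

The next two lemmas say that a $\kappa$-stable state cannot be passed in time $L_N$, and that some such state is reached. They are proved in the Appendix.

\begin{lemma}[Trapping]\label{trap}
Let $\mu$ be a $\kappa$-stable state of $V$. Suppose the gas evolves in potentials whose derivatives are at all times $\ge V'$ on $[0,1]$. If $D(\hat\mu_0,\mu)\to0$ in probability, then $\sup_{t\le L_N}D(\hat\mu_t,\mu)\to0$ in probability. The same holds with derivatives $\le V'$ and the arguments of $D$ exchanged.
\end{lemma}

\begin{lemma}[Relaxation]\label{relax}
Fix $V$. Start the gas from $N$ independent points whose law is a stationary state of some potential. There are deterministic times $t_N\le L_N$ such that the support of every limit point of the law of $\hat\mu_{t_N}$ consists of $\kappa$-stable states of $V$.
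\end{lemma}

\section{Sweeps of a general linear statistic}\label{gen}

We prove Theorem \ref{T1}. All limits of random quantities are in probability. Note that $\theta L_N$ satisfies \eqref{scale} with the same $\kappa$, for every fixed $\theta>0$.

\subsection{A sudden change of potential}\label{sudden}

Let $V'\le V_0'$, and run the gas in the fixed potential $V$ from independent points of law $\mu_0$. Let $\mathcal S$ be the set of $\kappa$-stable states of $V$ above $\mu_0$. By Lemma \ref{trap}, uniformly for $t\le L_N$,
\[
D(\mu_0,\hat\mu_t)\to0,\qquad D(\hat\mu_t,\nu)\to0\quad\text{for each }\nu\in\mathcal S .
\]
The function $D$ is weakly lower semicontinuous. So any point in the support of a limit law from Lemma \ref{relax} belongs to $\mathcal S$ and lies below every element of $\mathcal S$. Limit laws exist by compactness. Therefore $\mathcal S$ has a least element $\U_V\mu_0$, and $\hat\mu_{t_N}\to\U_V\mu_0$.

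We can take $t_N\le\theta L_N$. Both halves of Lemma \ref{trap}, applied from time $t_N$, then give
\begin{equation}\label{quench}
\sup_{\theta L_N\le t\le L_N}d(\hat\mu_t,\U_V\mu_0)\to0\qquad(0<\theta\le1).
\end{equation}
If also $\tilde V'\le V_0'$, Lemma \ref{comp} and \eqref{quench} yield
\begin{equation}\label{mono}
D(\U_V\mu_0,\U_{\tilde V}\mu_0)\le\tfrac12\max_{[0,1]}\sigma(\tilde V'-V').
\end{equation}

\subsection{Monotone protocols}

Take a rightward protocol and set $\mu_s=\U_{V_s}\mu_0$. By \eqref{mono} this path is continuous and nondecreasing. Fix $s'<s''$. Lemma \ref{trap} gives
\[
\sup_{t\le s''L_N}D(\hat\mu_t,\mu_{s''})\to0,\qquad \sup_{t\le L_N}D(\mu_0,\hat\mu_t)\to0 .
\]
At time $s'L_N$, start an auxiliary gas $\hat\nu_t$ in the fixed potential $V_{s'}$, from independent points of law $\mu_0$. At that time $D(\hat\nu_t,\hat\mu_t)\to0$, and by Lemma \ref{comp} this persists. Applying \eqref{quench} to the auxiliary gas, we obtain
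\[
\sup_{s''L_N\le t\le L_N}D(\mu_{s'},\hat\mu_t)\to0 .
\]
Use these bounds for consecutive points $s',s''$ of a fine grid. Since $\mu_s$ is uniformly continuous, we get the uniform convergence, and (i). Leftward protocols are symmetric.

\subsection{Arbitrary protocols}

A monotone protocol ends in a $\kappa$-stable state, so the result iterates over finitely many monotone pieces. For such protocols, \eqref{lip} follows by applying Lemma \ref{comp} once in each direction.

Now take any protocol and a grid $(s_j)$. Put $\omega_j=\max_{[0,1]}|V'_{s_{j+1}}-V'_{s_j}|$. On $[s_j,s_{j+1}]$, replace the protocol by the two linear segments
\begin{equation}\label{zig}
V_{s_j}\ \longrightarrow\ V_{s_j}-\omega_jx\ \longrightarrow\ V_{s_{j+1}} .
\end{equation}
The first is rightward and the second is leftward. As the mesh tends to zero, these protocols converge uniformly to the given one. By \eqref{lip}, their limit paths converge uniformly in $d$ to a continuous path $(\mu_s)$. Lemma \ref{comp}, once in each direction, shows that the original gas converges to this path. Inequality \eqref{lip} and invariance under reparametrization pass to the limit.

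Finally, let $V'\le\tilde V'\le V_0'$ and $\nu=\U_V\mu_0$. By \eqref{mono}, $\U_{\tilde V}\mu_0\preceq\nu$. Hence $\mu_0\preceq\U_{\tilde V}\mu_0\preceq\Dn_{\tilde V}\nu\preceq\nu$. The least $\kappa$-stable state of $V$ above $\Dn_{\tilde V}\nu$ is therefore $\nu$. This completes the proof of Theorem \ref{T1}. \hfill$\square$

\section{Hysteresis of the second moment}\label{two}

Let $V=-qx^2$ with $q>0$, and let $m_k$ be the moments of a stationary state. Expanding $y$ at infinity gives
\begin{equation}\label{R}
R(z)=q^2z^4-q^2z^3+2qz^2-2q(1-m_1)z+1-2q(m_1-m_2),\qquad R(1)=1+2qm_2>0 .
\end{equation}

\subsection{All stationary states}

Zeros of $R$ off $[0,1]$ have even order, since $y$ is analytic there. Where $R>0$ in $(0,1)$ we have $y(x+i0)=-i\pi\varrho(x)$. Passing leftwards above a zero of order $k$ in $(0,1)$ increases $\arg y$ by $k\pi/2$. So the zeros separating two consecutive components of $\{R>0\}\cap(0,1)$ have total order divisible by four.

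If there are two such components, all four zeros lie between them, and
\begin{equation}\label{form}
R=q^2(z-l_1)(z-l_2)(z-c)^2,\qquad 0\le l_1\le c\le l_2<1 .
\end{equation}
Otherwise $\{R>0\}\cap(0,1)=(b,1)$, and there are two cases.
\begin{itemize}
\item If $b>0$, then $y$ is analytic at $0$, so $0$ and $b$ are zeros of odd order. The remaining factor is $(z-c)^2$, with $c=(1-b)/2$ by \eqref{R}. As $c\notin(b,1)$, we get \eqref{form} with $l_1=0$.
\item If $b=0$, all zeros have even order. By \eqref{R}, $R=q^2[(z-\frac14)^2+\frac1q-\frac3{16}]^2$. The absence of zeros in $(0,1)$ forces $q<16/3$.
\end{itemize}

Comparing \eqref{form} with \eqref{R} gives $l_1+l_2+2c=1$ and $l_1^2+l_2^2+2c^2=1-4/q$. This requires $q\ge16/3$, and at $q=16/3$ all four zeros equal $1/4$. So the stationary state is unique for $0<q\le16/3$. It is also unique for $q=0$, where $R=1$.

For $q>16/3$ the two constraints read
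\begin{equation}\label{edges}
l_{1}=\tfrac12-c-w,\qquad l_{2}=\tfrac12-c+w,\qquad w=\sqrt{\tfrac38r^2-2(c-\tfrac14)^2}.
\end{equation}
The condition $l_1\le c\le l_2$ means $|c-\frac14|\le r/4$. On this range $|dw/dc|\le1$, with equality only at the ends. Both edges therefore decrease with $c$, and $l_1$ goes from $(1-r)/4$ to $(1-3r)/4$. Imposing $l_1\ge0$, the admissible values of $c$ form an interval $[c_-,c_+]$ with $c_-=(1-r)/4$. For $q\le6$ we have $c_+=(1+r)/4$. For $q\ge6$, $c_+$ is the value at which $l_1=0$.

Every admissible $c$ gives a stationary state. Indeed,
\begin{equation}\label{y}
y(z)=q(z-c)\sqrt{\frac{(z-l_1)(z-l_2)}{z(z-1)}}=qz+\frac1z+O(z^{-2})
\end{equation}
has $\mathrm{Im}\,y(x+i0)\le0$, so $y-qz$ is the Stieltjes transform of a probability measure.

\subsection{Order and barriers}

By \eqref{y}, $W$ rises on $(l_1,c)$ and falls on $(c,l_2)$. The barriers seen from the left and from the right are
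\[
\Delta_1=W(c)-W(l_1)=2\int_{l_1}^c\sqrt{-R/\sigma}\,dx,\qquad
\Delta_2=W(c)-W(l_2)=2\int_c^{l_2}\sqrt{-R/\sigma}\,dx .
\]
At fixed $q$, the polynomial $\partial_cR$ has degree at most one by \eqref{R}. Its value and slope at $z=c$ follow from \eqref{form}, and so
\[
\partial_cR=2q^2(c-l_1)(l_2-c)\,(z-c).
\]
By \eqref{rho}, increasing $c$ lowers the density to the left of $c$ and raises it to the right. Thus \emph{the stationary states are totally ordered by $c$}. The same formula shows that $\Delta_1$ increases strictly with $c$, from $\Delta_1(c_-)=0$, and that $\Delta_2$ decreases strictly.

\subsection{Support on $[b,1]$}

For $q\ge6$ the state $c=c_+$ has $l_2=b=1-2c$ and density
\begin{equation}\label{one}
\varrho(x)=\frac q\pi\Big(x-\frac{1-b}2\Big)\sqrt{\frac{x-b}{1-x}},\qquad q=\frac8{(1-b)(1+3b)},\quad \frac13\le b<1 .
\end{equation}
Here $1/q=c-\frac32c^2$, and $y=q(x-c)\sqrt{(b-x)/(1-x)}$ on $(0,b)$. Differentiation along this family gives
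\[
\partial_qy=\frac{x(1-c-x)+c^2/2}{\sqrt{(b-x)(1-x)}}>0\qquad(0<x<b).
\]
So $\Delta_1$ decreases strictly with $q$, and tends to $0$ because $\Delta_1\le qc^2$. Meanwhile $\Delta_2$ increases strictly, from $0$ at $q=6$. They are equal at exactly one value of $q$, which exceeds $6$.

Integrating $W'=-2y$ gives, for $0\le x\le b$,
\[
W(x)-W(b)=q(1-c+x)\sqrt{(b-x)(1-x)}-2\arcosh\frac{1-c-x}c .
\]
The equation $W(0)=W(b)$ is \eqref{bc}, so the value in question is $q_c$. Setting $x=c$ shows that the common barrier there is the number $\kappa_c$ in \eqref{kc}.

\subsection{The equilibrium barrier}

For $q\ge q_c$ the state \eqref{one} has $W(0)\ge W(b)$, so it is the equilibrium, and we put $c_{\rm eq}=c_+$. For $16/3<q<q_c$, the difference $\Delta_1-\Delta_2$ is negative at $c_-$ and positive at $c_+$. The equilibrium is then given by its unique zero $c_{\rm eq}\in(c_-,c_+)$. In both cases $\Delta(q)=\Delta_1(c_{\rm eq})>0$. For $q\le16/3$ the support is $[0,1]$ and $\Delta(q)=0$.

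We have shown that $\Delta$ decreases from $\kappa_c$ to $0$ on $[q_c,\infty)$. On the remaining range we use a monotonicity argument familiar from \cite{BR}. Let $16/3<q<q'\le q_c$, let $W_q$ and $W_{q'}$ be the equilibrium effective potentials, and set
\[
\varphi=\frac{W_q-\min W_q}{q}-\frac{W_{q'}-\min W_{q'}}{q'} .
\]
The external potentials cancel, so $\varphi$ extends continuously to $\mathbb C$ as a constant plus a difference of logarithmic potentials. It is nonpositive on the support of the equilibrium at $q$, and subharmonic off that support. It tends to $-\infty$ at infinity because $1/q>1/q'$. By the maximum principle, $\varphi\le0$. In this range $\Delta=\max W-\min W$, and so $\Delta(q)/q\le\Delta(q')/q'$.

\subsection{Final results for the second moment}\label{final}

We can now prove Theorem \ref{T2}. Let $\nu$ be any $\kappa$-stable state at $q$. Applying $\Dn$ with the potential $0$ gives a stationary state below $\nu$, which must be the equilibrium at $q=0$. Applying $\U$ with the potential $-Qx^2$ gives a stationary state above $\nu$. That state lies below the equilibrium at $Q$, because $c_{\rm eq}=c_+$ there. So the restrictions ``above $\mu_0$'' and ``below $\mu_0$'' in Theorem \ref{T1}(i) exclude nothing. The branches are the least and the greatest $\kappa$-stable states.

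Let $q>16/3$. For $c<c_{\rm eq}$, the left component carries charge and has the higher value of $W$. Such a state is $\kappa$-stable exactly when $\Delta_1(c)\ge\kappa$. Likewise, a state with $c>c_{\rm eq}$ is $\kappa$-stable exactly when $\Delta_2(c)\ge\kappa$. The branches are therefore given by \eqref{edges} and \eqref{y}, with
\begin{equation}\label{branches}
\Delta_1(c^\uparrow)=\min\{\kappa,\Delta(q)\},\qquad
c^\downarrow=\max\big\{c\in[c_-,c_+]:\Delta_2(c)\ge\min\{\kappa,\Delta(q)\}\big\}.
\end{equation}
If $\kappa\ge\Delta(q)$, both parameters equal $c_{\rm eq}$. Otherwise $c^\uparrow<c_{\rm eq}\le c^\downarrow$. This proves (ii).

For $\kappa=0$ we get $c^\uparrow=c_-$ and $c^\downarrow=c_+$, which gives \eqref{out}, \eqref{vmb} and \eqref{one}. For $16/3\le q\le6$,
\[
R(1)=\frac{3q^2}{256}(3\pm r)^3(1\mp r),
\]
with the upper signs on the outward branch. Substituting in $m_2=(R(1)-1)/2q$ yields \eqref{loop}. \hfill$\square$

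If $\kappa>0$ and $Q\ge q_c$ is so large that $\Delta(Q)\le\kappa$, the outward branch is at equilibrium at $Q$. The single cycle $0\to Q\to0$ then traces both branches.

\subsection{Comparison with the earlier solution}

The Appendix of \cite{VMB} selects \eqref{vmb} by analytic properties of the Stieltjes transform. Every member of the family \eqref{y} has those properties, with its own edges. Equilibrium requires in addition that $W(l_1)=W(l_2)$, whereas \eqref{vmb} has $\Delta_2=0<\Delta_1$. The last equilibrium transition is consequently at $p=-q_c\approx-6.639$.

Theorem \ref{T2} gives the VMB solution an exact meaning. Their regimes IV, III and II are the states visited in turn by the return sweep at $\kappa=0$. The point $p=-6$, where $m_2=29/36$, is where the barrier protecting the right component disappears. From then on this component sheds just enough charge to keep $\Delta_2=0$, which explains the persistent exponent $3/2$. On the outward sweep the two edges exchange roles. By \eqref{loop}, the width of the loop for $16/3\le q\le6$ is
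\[
m_2^\downarrow-m_2^\uparrow=\frac{3q}{32}\Big(1-\frac{16}{3q}\Big)^{3/2}.
\]

\section{The conductance and the moments $\mathcal T_n$}\label{other}

We prove Theorem \ref{T3}. If $V$ is convex, $W$ is strictly convex on each gap of a stationary state, and $W'$ vanishes at the edges in $(0,1)$. So the support is one interval and $W$ is minimal there. The equilibrium is thus the only stationary state. The approximations \eqref{zig} preserve convexity, and any given $s$ can be included in the grid. This proves (i).

Now let $V=-qx^n$. As in Section \ref{final}, the outward branch at $\kappa=0$ is the least stationary state. For $0\le l_1<l_2<1$ define
\[
\sqrt{\frac{1-\zeta}{(1-l_1\zeta)(1-l_2\zeta)}}=\sum_{k\ge0}f_k\zeta^k,\qquad F(z)=\sum_{k=0}^{n-1}f_kz^{n-1-k}.
\]
If $f_n<0$, put $q=-2/(nf_n)$. Then
\[
y(z)=\frac{nq}2F(z)\sqrt{\frac{(z-l_1)(z-l_2)}{z(z-1)}}=\frac{nq}2z^{n-1}+\frac1z+O(z^{-2}).
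\]
This defines a stationary state on $[0,l_1]\cup[l_2,1]$, provided $F<0$ on the first interval and $F>0$ on the second.

First take $l_1=0$. The generating function is $[1-(1-l_2)\zeta/(1-l_2\zeta)]^{1/2}$, so $f_k<0$ for all $k\ge1$, and $f_k\to0$ as $l_2\to1$. Hence $F(0)<0$, and $F$ has exactly one positive zero $c$. As $l_2\to1$, this zero tends to $0$ and $q$ tends continuously to infinity. For $l_2$ near $1$ we thus have a stationary state on $[l_2,1]$. Its effective potential rises on $(0,c)$ and falls on $(c,l_2)$, and
\[
\frac{W(0)-W(l_2)}{nq}=\int_0^{l_2}F(x)\sqrt{\frac{l_2-x}{1-x}}\,dx\longrightarrow\frac1n .
\]
So this state is the equilibrium for all large $q$.

Now keep such an $l_2$ and take $l_1>0$ small. The strict sign conditions persist. We obtain stationary states with $0$ in their support, for arbitrarily large $q$. The least stationary state lies below them, so it also has $0$ in its support. The outward branch increases with $q$, so the same holds for all smaller $q$. \hfill$\square$

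\section{Conclusions}\label{concl}

A slowly driven gas of transmission eigenvalues can retain a memory of its history, even though its action is strictly convex. The memory is stored in the charges of the components of the support. For the second moment, this gives an exactly solvable loop which survives up to sweep times $e^{\beta\kappa_cN/2}\approx e^{0.124\beta N}$, to leading exponential order.

The proofs concern the diffusion \eqref{sde}. We expect the same limit for a Metropolis algorithm with small steps, but Lemma \ref{comp} does not apply to it and we have not proved this. It also remains open to describe the limit explicitly for non-monotone statistics such as the shot noise, for which Theorem \ref{T1} gives existence and an approximation scheme.

\appendix
\section{Proofs of the trapping and relaxation lemmas}

Given the other $N-1$ charges $\xi$, the weight of one charge under \eqref{gibbs} is
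\[
x^{\beta/2-1}e^{-\frac\beta2NW_\xi(x)},\qquad W_\xi(x)=V(x)-\frac2N\sum_j\log|x-\xi_j| .
\]
Let $\mu$ be stationary and $\eta'>0$. For small $\alpha$ and large $N$, every $\xi$ obtained by deleting one charge from a configuration with $d(\hat\mu,\mu)\le\alpha$ satisfies
\begin{equation}\label{pot}
W_\xi\ge W-\eta'\ \text{ on }[0,1],\qquad\int_0^1|W_\xi-W|\,dx\le\eta' .
\end{equation}
To see this, replace $-\log|x-x'|$ by its minimum with $M$. For fixed $M$ the potential depends continuously on the measure, uniformly in $x$. As $M\to\infty$, the truncated potentials of $\mu$ converge uniformly by Dini's theorem. The truncation error tends to zero in $L^1(dx)$, uniformly in $x'$.

\subsection{Proof of Lemma \ref{trap}}

We prove the first statement. The second follows by reflection, since the factor $x^{\beta/2-1}$ enters only as an integrable weight, positive and continuous on $(0,1)$. Fix $\epsilon>0$. We build an auxiliary gas that stays near $\mu$, and then apply Lemma \ref{comp}.

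\emph{Step 1: a modified potential.} We construct a continuous $h$, with $h(x)-\epsilon x$ nonincreasing, and finitely many \emph{cuts} outside $\supp\mu$. The cuts divide $[0,1]$ into closed blocks $B_j$, and there are constants $\ell_j$ such that
\begin{equation}\label{blocks}
W+h\ge\ell_j\ \text{on }B_j,\qquad W+h=\ell_j\ \text{on }B_j\cap\supp\mu,\qquad W+h>\ell_j+\kappa\ \text{at the cuts in }B_j .
\end{equation}
Take $h$ constant on each component of the support. On a gap with endpoints $u<v$, put $\underline W(x)=\min_{[x,v]}W$, which is nondecreasing. We define $h$ there up to additive constants, which are fixed by continuity.

If $u=0$, or if $W\ge W(u)$ on the gap, take $h=-\underline W$ and make no cut. Then $W+h$ is at least its value at $v$, and in the second case its values at $u$ and $v$ agree.

Otherwise there is $c\in(u,v)$ such that $W(x)+\epsilon(x-u)$ is at least $W(u)$ on $[u,c]$ and exceeds $W(u)+\kappa$ at $c$. For $\kappa=0$ this holds because $W'(u)=0$. For $\kappa>0$ it holds because, by \eqref{stable}, $W$ reaches $W(u)+\kappa$ before it first goes below $W(u)$. Make a cut at $c$. Take $h=\epsilon x$ on $[u,c]$, and $h=-\underline W-(\kappa+1)x/(v-c)$ on $[c,v]$. On $[c,v]$, the function $W+h$ then exceeds its value at $v$ by at least $(\kappa+1)(v-x)/(v-c)$. This gives \eqref{blocks}.

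Choose $\eta>0$ and a neighbourhood $K$ of the cuts such that $W+h\ge\ell_j+\kappa+5\eta$ on $K\cap B_j$. In each block of positive mass choose a nondegenerate closed interval $I_j\subset\supp\mu\cap(0,1)$. Take $\alpha\le\epsilon$ so that \eqref{pot} holds with $\eta'=\eta\min_j|I_j|$.

\emph{Step 2: a conditioned Gibbs measure.} Let $\Omega$ be the event that each $B_j$ contains $N_j$ charges. Here $\sum_jN_j=N$, $N_j/N\to\mu(B_j)$, and $N_j=0$ if $\mu(B_j)=0$. Let $\nu\ne\mu$ be a sum of measures of mass $\mu(B_j)$ on the $B_j$, with finite action. Then
\[
S_{V+h}(\nu)-S_{V+h}(\mu)=\int(W+h)\,d(\nu-\mu)-\iint\log|x-x'|\,d(\nu-\mu)\,d(\nu-\mu)>0,
\]
by \eqref{blocks} and the positivity of the logarithmic energy of a neutral charge \cite{ST}. So $\mu$ is the unique constrained minimizer. The standard large deviation bound \cite{BAG,BG} gives $\gamma>0$ such that, for large $N$,
\[
P_{V+h}\big[d(\hat\mu,\mu)>\alpha\,\big|\,\Omega\big]\le e^{-2\gamma N^2}.
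\]
(Only continuity of $h$ is needed. One truncates the logarithm in the numerator. The partition function is bounded below by Jensen's inequality, with independent charges distributed as $\mu$ conditioned on their blocks.)

Let $h_1$ be a Bernstein polynomial of $h$ with $|h_1-h|\le\min(\eta,\gamma/\beta)$. Bernstein approximation preserves monotonicity and linear functions, so $h_1'\le\epsilon$. Put $P_*=P_{V+h_1}[\,\cdot\,|\Omega]$. Replacing $h$ by $h_1$ changes conditional probabilities by a factor of at most $e^{\gamma N^2}$.

Under $P_*$, consider a charge in $B_j$, given other charges $\xi$ that satisfy \eqref{pot}. The weight of $K\cap B_j$ is at most $Ce^{-\frac\beta2N(\ell_j+\kappa+3\eta)}$. By Jensen's inequality, the weight of $I_j$ is at least $C^{-1}e^{-\frac\beta2N(\ell_j+2\eta)}$. Let $\Omega_0\subset\Omega$ be the event that $d(\hat\mu,\mu)\le\alpha$ and $K$ contains no charge. We have shown that
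\begin{equation}\label{bad}
P_*[\Omega\setminus\Omega_0]\le e^{-\gamma N^2}+CNe^{-\frac\beta2N(\kappa+\eta)} .
\end{equation}

\emph{Step 3: the dynamics.} Start an auxiliary gas $\hat\nu_t$ from $P_*$, in the potential $V+h_1$. Since $P_{V+h_1}$ is invariant, the law of this gas is at all times bounded by $P_{V+h_1}/P_{V+h_1}[\Omega]$. So \eqref{bad} bounds the probability of being in $\Omega\setminus\Omega_0$ at any fixed time.

Apply \eqref{short} to a function $\phi\ge0$ that is supported in $K$ and equals $1$ at the cuts. Apply it also to finitely many smoothed steps, placed between quantiles of $\mu$ at spacing at most $\epsilon/3$. Starting in $\Omega_0$, except with probability $O(e^{-N^2/C})$, no charge then reaches a cut within time $N^{-2}$, and $d(\hat\nu_t,\mu)\le2\epsilon$ throughout that time. In particular the gas is still in $\Omega$.

Sum the two error probabilities over the times $kN^{-2}\le L_N$. By \eqref{scale} the sum tends to zero. Hence $\sup_{t\le L_N}d(\hat\nu_t,\mu)\le2\epsilon$ with probability tending to one.

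Finally, $D(\hat\mu_0,\hat\nu_0)\le\epsilon+o(1)$ and $h_1'\le\epsilon$. Lemma \ref{comp} gives $\sup_{t\le L_N}D(\hat\mu_t,\mu)\le3\epsilon+o(1)$ with probability tending to one. As $\epsilon$ is arbitrary, the lemma follows. \hfill$\square$

\subsection{Proof of Lemma \ref{relax}}

We use unordered charges and write $P=P_V$. By \eqref{rho}, the initial law has relative entropy $O(N^2)$ with respect to $P$. Let $f_t$ be the density of the law at time $t$ with respect to $P$. The entropy dissipation inequality \cite[Sec.~5.2]{BGL} bounds $4\int_0^{L_N}\E(\sqrt{f_t})\,dt$ by the initial entropy. So there is $t_N\le L_N$ for which $u=\sqrt{f_{t_N}}$ satisfies
\begin{equation}\label{fisher}
\int u^2P=1,\qquad\E(u)\le CN^2/L_N .
\end{equation}
We derive \eqref{ibp} and \eqref{poinc} below for smooth symmetric $u$. They extend to this $u$ by the core property.

\emph{Step 1: limit points are stationary.} For a polynomial $g$, let
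\[
\Lambda=\frac2{\beta N^2P}\sum_i\partial_i\big[(\sigma g)(T_i)P\big].
\]
This is a symmetric polynomial, with $\Lambda=\Lambda_g(\hat\mu)+O(1/N)$ and $\partial_i\Lambda=O(1/N)$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{ibp}
\int\Lambda^2u^2P=-\frac2{\beta N^2}\sum_i\int(\sigma g)(T_i)\,\partial_i(\Lambda u^2)P\le\frac C{N^2}+\frac CN\sqrt{\E(u)} .
\end{equation}
The right side tends to zero by \eqref{fisher}. By \eqref{Lam}, every limit law is carried by the closed set of stationary states.

\emph{Step 2: unstable states are avoided.} We adapt the path method of \cite{HS}. Let $\mu$ be stationary but not $\kappa$-stable. By continuity there are points $x_*\in\supp\mu$ and $z_*$, both in $(0,1)$, that violate \eqref{stable}. Add a constant to $V$ so that $W(x_*)=0$. Then $W(z_*)<0$, and the maximum $A$ of $W$ between the two points satisfies $0\le A<\kappa$.

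Fix $0<\eta<\min(1,|W(z_*)|/5)$. Choose adjacent closed intervals $J_0,\dots,J_m\subset(0,1)$ of equal length $\delta\le\eta$, whose centres run from $x_*$ to $z_*$. Take $\delta$ so small that $W$ oscillates by at most $\eta$ on each of them and $\mu(J_k\cup J_{k+1})\le\eta$. Take $\alpha\le\eta$ with $2\alpha<\mu(J_0)$, such that \eqref{pot} holds with $\eta'=\eta\delta/2$.

Let $O=\{d(\hat\mu,\mu)<\alpha\}$. Every configuration in $O$ has a charge in $J_0$. Let $\Xi$ be the set of $\xi$ obtained by deleting a charge from a configuration in $O$. For $\xi\in\Xi$, the set $E_k=\{z\in J_k:W_\xi(z)\le W(z)+\eta\}$ has length at least $\delta/2$, by \eqref{pot}. For $z_0\in J_0$ and $z_k\in E_k$, $1\le k\le m$, we have
\begin{equation}\label{weights}
P(z_0,\xi)\le Ce^{\frac\beta2N(A+4\eta)}P(z_k,\xi),\qquad P(z_0,\xi)\le Ce^{-\frac\beta2N\eta}P(z_m,\xi).
\end{equation}

We claim that, for $J=J_k\cup J_{k+1}$ and large $N$,
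\begin{equation}\label{step}
\int_\Xi d\xi\iint_{J^2}[u(x,\xi)-u(z,\xi)]^2\min\{P(x,\xi),P(z,\xi)\}\,dx\,dz\le e^{C_0\eta N}\E(u),
\end{equation}
where $C_0$ depends only on $V$ and $\beta$. The difficulty is that $P$ vanishes when the moving charge meets another one. We avoid it by moving the intermediate charges as well.

Let $x<z$, and let $X$ and $Z$ be the increasing rearrangements of $(x,\xi)$ and $(z,\xi)$. They differ in a block of $j\le3\eta N+1$ consecutive coordinates. On this block they equal $(v_0,\dots,v_{j-1})$ and $(v_1,\dots,v_j)$, where $x=v_0<\dots<v_j=z$. Put $Y_\tau=(1-\tau)X+\tau Z$. The Vandermonde factor is log-concave on ordered configurations, and $\sum_i|X_i-Z_i|\le2\delta$. Hence
\[
\min\{P(X),P(Z)\}\le e^{C_1\eta N}P(Y_\tau),
\]
with $C_1$ depending only on $V$ and $\beta$. Since $\sigma$ is bounded below on $J$, we also have
\[
[u(X)-u(Z)]^2\le C\int_0^1\sum_i\sigma(Y_{\tau,i})\,(\partial_iu)^2(Y_\tau)\,d\tau .
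\]
There are at most $N^2$ choices of the block. Fix one, and restrict to ordered $\xi$ by symmetry. For $\tau\le1/2$, fix $z$ and change variables from $X$ to $Y_\tau$. This map is affine and triangular, with determinant $(1-\tau)^j\ge2^{-j}$. For $\tau>1/2$, fix $x$ and change variables from $Z$ to $Y_\tau$, with determinant $\tau^j\ge2^{-j}$. This proves \eqref{step}.

Now start from
\[
u(z_0,\xi)^2\le(m+1)\Big(u(z_m,\xi)^2+\sum_{k<m}[u(z_k,\xi)-u(z_{k+1},\xi)]^2\Big).
\]
Average each $z_k$, $k\ge1$, uniformly over $E_k$. Multiply by $P(z_0,\xi)$ and integrate over $J_0\times\Xi$. Using \eqref{weights}, \eqref{step} and the symmetry of $u$, we find
\begin{equation}\label{poinc}
\int_Ou^2P\le CNe^{\frac\beta2N(A+4\eta)+C_0\eta N}\E(u)+CNe^{-\frac\beta2N\eta}.
\end{equation}
Since $A<\kappa$, for small $\eta$ the right side tends to zero by \eqref{scale} and \eqref{fisher}. A $d$-ball around $\mu$ contains a weak neighbourhood of $\mu$. So $\mu$ is not in the support of any limit law. \hfill$\square$

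\end{document}
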